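\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bflam}{\boldsymbol{\lambda}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\blow}{\underline{\beta}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Us}{U_{\mathrm{stat}}}
\newcommand{\Ud}{U_{\mathrm{dyn}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1]{\medskip\noindent\emph{Proof of #1.}}{\hfill$\square$\medskip}

\begin{document}

\title{The Value of Time-Varying Tolls with Parallel Servers and Heterogeneous Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers with different delay-sensitivities arrive as a stationary Poisson stream and choose among $N$ identical queues whose occupancies nobody observes. Constant Pigouvian tolls are known to support the best time-invariant allocation. We ask how much more can be achieved by tolls that follow a timetable fixed in advance. With exponential job sizes and first-come first-served (FCFS) service, constant tolls are optimal within a factor $1+O(1/N)$, uniformly in the load, for any fixed range of sensitivities. The reason is a strengthening of the Ross--Rolski inequality: in a stable exponential queue with periodic Poisson input, even the \emph{harmonic} mean of the customers' expected waits is at least the stationary $M/M/1$ value. With exponential job sizes and preemptive last-come first-served service, which has the same static costs, constant tolls can lose an unbounded factor. Here we find the optimal heavy-traffic cost for every $N$. In this limit, periodic tolls that are the same for all customers do as well as class-based priorities whenever the least sensitive class forms at least $1/N$ of the traffic. We also find the exact worst-case many-server gain in waiting cost under FCFS for every job size distribution with non-increasing mean residual life.
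\end{abstract}

\section{Introduction}

A provider that runs several queues and may not discriminate between customers can still offer several grades of service. It charges more at some queues than at others, and the customers who mind delay the most pay for the emptier ones. Bodas, Ganesh and Manjunath~\cite{BGM} showed that one constant Pigouvian toll per queue supports the best allocation of this kind. In their model nobody sees the queues or the history of arrivals, and on that ground they confine attention to allocations that do not change with time. This paper examines what that restriction costs.

A provider needs no information about the queues to vary its tolls according to a timetable. If all customers are alike, there is a classical reason not to do so. As Ross conjectured~\cite{Ross} and Rolski proved~\cite{Rolski}, fluctuations in the rate of a Poisson input raise the mean delay at a single server. With heterogeneous customers this argument is insufficient. Fluctuations raise the average delay, but they also create predictable moments at which a queue is short, and tolls can reserve those moments for the most sensitive customers. A timetable could therefore act as a substitute for priority service. To decide whether it does, we must know which \emph{distributions} of expected delay a queue can offer.

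Our first contribution is an inequality that limits these distributions for first-come first-served (FCFS) queues. An $M/M/1$ queue with unit service rate and expected wait $w$ serves one customer every $1+1/w$ time units. We show that time variation never improves on this exchange rate. If each customer whose expected wait is $w$ is debited $1+1/w$ units of server time, then the long-run rate of debits is at most one. It follows that, with exponential job sizes and a fixed range of sensitivities, constant tolls at $N$ identical FCFS servers are within a factor $1+O(1/N)$ of every timetable, at every load. For a single such server whose customers may balk, a timetable gains nothing at all. For other job size distributions of finite variance, the factor $1+O(1/N)$ remains valid in heavy traffic but can fail at lighter loads. We determine the worst case exactly when the mean residual job size is non-increasing.

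Our second contribution shows that the conclusion is reversed under preemptive last-come first-served (LCFS) service. With exponential job sizes, FCFS and LCFS have the same mean delay at each constant arrival rate, so the static theory cannot tell them apart. Under LCFS, however, rotating a small overload among the servers places almost all of the heavy-traffic backlog on the least sensitive $1/N$ of the customers. We prove that this is asymptotically optimal. The gain over constant tolls can be arbitrarily large even with two servers.

Throughout, customers cannot choose when to arrive. As in~\cite{BGM}, tolls are said to support an allocation if it is a Wardrop equilibrium for them; uniqueness is not required.

\subsection{Related Work}

Constant tolls for unobservable queues go back to Edelson and Hildebrand~\cite{EH}. Borst~\cite{Borst} studied the static allocation of several classes to parallel servers, and Odlyzko~\cite{Odlyzko} proposed differentiating identical channels by price alone. The closest work is~\cite{BGM}, from which we take the model, the static benchmark and the sorting of customers by thresholds. Mendelson and Whang~\cite{MW} price explicit priorities, which our providers may not offer.

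Other work improves on static policies by using more information. Bergquist and Elmachtoub~\cite{BE} compare constant prices with prices that depend on the queue length. Hajek~\cite{Hajek}, Anselmi, Gaujal and Nesti~\cite{AGN}, and Hassin and Ravner~\cite{HR} use memory of past decisions to make arrivals more regular than Poisson. A timetable uses neither kind of information, and any gain from it is due to the heterogeneity of the customers.

The theorem of Rolski~\cite{Rolski} bounds an arithmetic mean of delays, for general job sizes. For exponential job sizes we bound the harmonic mean, and this stronger statement is the one that pricing requires. We are not aware of an earlier inequality of this type. Its proof uses the familiar device of analysing the workload through preemptive LCFS; see Cooper and Niu~\cite{CN}. The threshold test in that proof was suggested by Kruzhkov's entropy inequalities~\cite{Kruzhkov}, and our static allocation is a version of Kleinrock's square-root capacity assignment~\cite{Kleinrock}.

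LCFS is known to spread out realised waiting times~\cite{Vasicek}, and to induce efficient behaviour by identical customers who see the queue~\cite{Hassin}. Our use of it is different. The timetable makes the spread predictable at the moment of arrival, so that it can be priced.

\section{Model and Results}

There are $N$ servers of unit speed, each with its own queue, and all are empty at time $0$. Customers arrive as a Poisson process of rate $\eta=N\rho$, where $0<\rho<1$. Their classes, or delay-sensitivities, $\beta$ are i.i.d.\ with a distribution $F$ on $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. We write $\bfeta=\eta F$ for the intensity measure. For a measure $\bflam$ on classes, $\lambda$ denotes its total mass and $\lbar=\int\beta\,d\bflam$. Job sizes are i.i.d.\ copies of a positive random variable $S$, independent of everything else and unknown to the customers, with
\[
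\E S=1,\qquad b=\tfrac12\E S^2<\infty .
\]

A \emph{schedule} is a deterministic, measurable family of decompositions
\[
\bfeta=\bflam_1(t)+\dots+\bflam_N(t),\qquad t\ge0 .
\]
Queue $j$ then has Poisson input with intensity $\bflam_j(t)$. Let $d_j(t)$ be the expected delay, meaning sojourn time less job size, of a customer who joins queue $j$ at time $t$. We consider only schedules for which these delays are finite. The social cost of a schedule is
\[
U=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{j=1}^N\lbar_j(t)\,d_j(t)\,dt .
\]
Using sojourn times instead would add the constant $\eta\,\E\beta$. Let $\Ud$ be the infimum of $U$ over all schedules, and $\Us$ its infimum over \emph{static} schedules, those that do not depend on $t$.

Under FCFS, a static schedule costs $\sum_j\lbar_jD(\lambda_j)$, where
\[
D(\lambda)=\frac{b\lambda}{1-\lambda}\quad(\lambda<1),\qquad D(\lambda)=\infty\quad(\lambda\ge1).
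\]
With exponential job sizes $b=1$, and the same formula holds under preemptive LCFS. By \cite[Lemma 1 and Theorem 1]{BGM}, $\Us$ is attained, and the tolls $c_j=\lbar_jD'(\lambda_j)$ support a minimiser.

A schedule is a Wardrop equilibrium for tolls $c_j(t)$ if, for all $t,j,k$ and all $\beta$ in the support of $\bflam_j(t)$,
\begin{equation}\label{wardrop}
c_j(t)+\beta d_j(t)\le c_k(t)+\beta d_k(t).
\end{equation}
The following lemma lets us work with schedules and recover tolls afterwards.

\begin{lemma}\label{lem:tolls}
For every schedule there is one with the same rates $\lambda_j(t)$, and no greater cost, that satisfies \eqref{wardrop} for some non-negative tolls.
\end{lemma}

We begin with a single FCFS queue. Its expected delay equals its expected workload, which we denote by $w(t)$. Two further constants describe the job size distribution:
\[
b_*=\inf_{x\ge0:\ \Prob(S>x)>0}\E[S-x\mid S>x],\qquad
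b_\delta=\int_0^\infty\delta\log(1+r/\delta)\,\Prob(S>r)\,dr\quad(\delta>0).
\]
We have $b_*\le b$, and $b_\delta\uparrow b$ as $\delta\to\infty$. For exponential job sizes, $b_*=b=1$.

\begin{theorem}\label{thm:main}
Let an initially empty FCFS queue have Poisson input with a bounded, measurable rate $\lambda(t)$.

(i) If $\psi:[0,\infty)\to[0,\infty)$ is non-increasing and vanishes on $(a_0,\infty)$, then for every $T$,
\[
\int_0^T\psi(w(t))\,\bigl[\lambda(t)(w(t)+b_*)-w(t)\bigr]\,dt\le\psi(0)\,a_0(a_0+b_*).
\]

(ii) If $\int_0^T\lambda w\,dt=O(T)$, then for every $\delta>0$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\lambda(t)\Bigl(1+\frac{\max(b_*,b_\delta)}{w(t)+\delta}\Bigr)dt\le1 .
\]
\end{theorem}

The meaning is clearest for periodic input. Write $\langle\cdot\rangle$ for the average over a period.

\begin{corollary}\label{cor:ross}
Suppose job sizes are exponential, and $\lambda(t)$ is bounded and periodic with mean $x\in(0,1)$. Then the expected wait $w$ in the periodic steady state satisfies
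\[
\frac{\langle\lambda\rangle}{\langle\lambda/w\rangle}\ge\frac{x}{1-x}.
\]
\end{corollary}

The left side is the harmonic mean of $w$ over customers. The Ross--Rolski inequality gives the same bound for the larger arithmetic mean $\langle\lambda w\rangle/\langle\lambda\rangle$. That leaves open the possibility of giving many customers very short waits at the expense of a few. The corollary rules this out.

We now return to $N$ servers. Define
\[
M=\eta\,\E\sqrt\beta,\qquad L=\frac{M^2}{N-\eta}=\frac{N\rho^2(\E\sqrt\beta)^2}{1-\rho},\qquad
\Delta=\sqrt{\beta_{\max}/\beta_{\min}}-1 .
\]

\begin{theorem}\label{thm:fcfs}
Under FCFS, for every $\delta>0$,
\[
bL\le\Us\le\Bigl(1+\frac{\Delta}{N}\Bigr)bL,\qquad
\Ud\ge\max\bigl(b_*L,\ b_\delta L-\delta\eta\,\E\beta\bigr).
\]
Consequently, with exponential job sizes, $\Us\le(1+\Delta/N)\,\Ud$ for every $N$, $F$ and $\rho$. With any job size distribution of finite variance, and $N$ and $F$ fixed,
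\[
\limsup_{\rho\uparrow1}\ \Us/\Ud\le1+\Delta/N .
\]
\end{theorem}

\begin{corollary}\label{cor:speeds}
Suppose job sizes are exponential and the FCFS servers have various speeds, each shared by at least $n$ servers, with total speed greater than $\eta$. Then $\Us\le(1+\Delta/n)\,\Ud$, whether costs are measured by delay or by sojourn time.
\end{corollary}

The factor in Theorem~\ref{thm:fcfs} cannot be replaced by $1$.

\begin{lemma}\label{lem:three}
Take three unit-speed FCFS servers, exponential job sizes, and two distinct classes, each with arrival rate in $(1,3/2)$. Then $\Ud<\Us$.
\end{lemma}

Exact optimality does hold in the classical setting of one server with balking. For the next theorem only, a customer's type is a pair $(v,\beta)$, where $v\in[0,v_{\max}]$ is the value of being served, and $\bfeta$ is any finite measure on types. A schedule admits a measure $\bflam(t)\le\bfeta$ at time $t$, and earns welfare at rate $\int(v-\beta w(t))\,d\bflam(t)$. Let $W_{\mathrm{stat}}$ be the supremum of the long-run welfare rate over static schedules.

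\begin{theorem}\label{thm:balk}
For one FCFS server with exponential job sizes, every schedule earns at most $TW_{\mathrm{stat}}+C$ during $[0,T]$, where $C$ depends only on $v_{\max}$ and $\beta_{\min}$.
\end{theorem}

Next we ask how far the exponential assumption in Theorem~\ref{thm:fcfs} matters outside heavy traffic. For a given job size distribution under FCFS, put
\[
\Gamma=\sup_{F,\,\rho}\ \limsup_{N\to\infty}\frac{\Us}{\Ud},\qquad
\gamma=\sup\{\theta\ge0:\E e^{\theta S}<\infty\},
\]
where $F$ ranges over distributions with compact support in $(0,\infty)$.

\begin{theorem}\label{thm:gamma}
We have $\gamma b\le\Gamma\le b/b_*$. If the mean residual life $\E[S-x\mid S>x]$ is non-increasing in $x$, then $\Gamma=\gamma b$.
\end{theorem}

For Gamma job sizes of shape $k\ge1$ this gives $\Gamma=(k+1)/2$, and for bounded job sizes $\Gamma=\infty$. The schedules that approach these values send each server periodic bursts, with the most sensitive customers at the front. They operate at light load, so the gain is in waiting cost and need not be a large part of the sojourn cost.

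Finally, we change the discipline. Let
\[
\blow=N\int_0^{1/N}F^{-1}(u)\,du
\]
be the mean class of the least sensitive $1/N$ of the customers.

\begin{theorem}\label{thm:lcfs}
Let job sizes be exponential, and fix $N$ and $F$. Under preemptive-resume LCFS,
\[
\lim_{\rho\uparrow1}\frac{1-\rho}{N}\,\Ud=\blow ,
\]
and the limit is achieved by Wardrop equilibria for periodic tolls. Moreover, under any non-idling disciplines that do not know job sizes, including class-based priorities, every schedule costs at least $\beta_{\min}N\rho^2/(1-\rho)$.
\end{theorem}

If $F$ has an atom of mass at least $1/N$ at $\beta_{\min}$, then $\blow=\beta_{\min}$, and the right to give priority by class is worth nothing to leading order. On the same scale, Theorem~\ref{thm:fcfs} gives the lower bound $(\E\sqrt\beta)^2$, both for static schedules under either discipline and for all schedules under FCFS.

For example, take two servers and two equally common classes, with sensitivities $1$ and $100$. The limiting normalised cost is at least $30.25$ with constant tolls. It remains at least $30.25$ if we introduce a timetable alone, or LCFS alone. With both, it is $1$.

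\section{Proofs}

\begin{pf}{Lemma~\ref{lem:tolls}}
Delays depend on a schedule only through its rates. Fix $t$ and label the queues so that $d_1\ge\dots\ge d_N$, breaking ties by the original index. Cut $\bfeta$ into consecutive blocks of masses $\lambda_1,\dots,\lambda_N$, in increasing order of class and splitting atoms if necessary. Send block $j$ to queue $j$. By the rearrangement inequality, this minimises $\sum_j\lbar_jd_j$ for the given rates.

Let $\theta_1\le\dots\le\theta_{N-1}$ be the cut points. Set $c_1=0$ and $c_{j+1}=c_j+\theta_j(d_j-d_{j+1})$. Then
\[
(c_{j+1}+\beta d_{j+1})-(c_j+\beta d_j)=(\theta_j-\beta)(d_j-d_{j+1}).
\]
For $\beta$ in block $k$, this is non-positive when $j<k$ and non-negative when $j\ge k$. Hence \eqref{wardrop} holds.
\end{pf}

\begin{pf}{Theorem~\ref{thm:main}}
Let $V(t)$ be the workload and $p(t)=\Prob(V(t)>0)$. Conservation of work gives $w(T)=\int_0^T(\lambda-p)\,dt$. Thus $w$ is Lipschitz, and for every locally bounded Borel function $h$,
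\begin{equation}\label{cross}
\int_0^Th(w)\,p\,dt=\int_0^Th(w)\,\lambda\,dt-\int_0^{w(T)}h(z)\,dz .
\end{equation}

\emph{Matching arrival times to service times.} The process $V$ is the same for all non-idling disciplines, so we may compute it under preemptive-resume LCFS. Let $A(s,t]$ be the work arriving in $(s,t]$. Under that discipline, a job arriving at $s$ is in service with attained service $x$ at time
\[
\tau(s,x)=\inf\{t>s:\ t-s-A(s,t]>x\}\in[s,\infty],
\]
for almost every $x$ less than its size. Define a measure $\pi$ on triples $(s,r,t)$, standing for arrival time, residual size and service time, by
\[
\int f\,d\pi=\int_0^\infty\lambda(s)\ \E\int_0^Sf\bigl(s,\,S-x,\,\tau(s,x)\bigr)\,dx\ ds ,
\]
with $S$ independent of the input. The marginal of $(s,r)$ is $\lambda(s)\Prob(S>r)\,ds\,dr$. The density $\Prob(S>r)$ has mass $1$ and mean $b$. We claim that, for every Borel $g\ge0$ with $g(\infty)=0$,
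\begin{align}
\int g(t)\,d\pi&=\int_0^\infty g\,p\,dt,\label{pi1}\\
\int(w(s)+r)\,g(t)\,d\pi&=\int_0^\infty g\,w\,dt,\label{pi2}\\
\int r\,g(t)\,d\pi&\ge b_*\int g(t)\,d\pi .\label{pi3}
\end{align}

Let job $i$ arrive at $s_i$ with size $S_i$. While it is in service with attained service $x$, all later arrivals have left, and the work it found is untouched. The workload is then $V(s_i-)+S_i-x$. Dividing the busy time according to the job in service gives
\[
\int_0^\infty g(t)V(t)\,dt=\sum_i\int_0^{S_i}\bigl(V(s_i-)+S_i-x\bigr)\,g(\tau(s_i,x))\,dx .
\]
By the Mecke formula for Poisson processes~\cite{LP}, the expectation of the right side is
\[
\int_0^\infty\lambda(s)\ \E\int_0^S\bigl(V(s-)+S-x\bigr)\,g(\tau(s,x))\,dx\ ds .
\]
Here $V(s-)$ depends only on the input before $s$, and $\tau(s,\cdot)$ only on the input after $s$. They are independent, so $V(s-)$ can be replaced by its mean $w(s)$. This proves \eqref{pi2}. The same calculation with $\mathbf 1\{V(t)>0\}$ in place of $V(t)$ proves \eqref{pi1}. Finally,
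\[
\int r\,g(t)\,d\pi=\iint\lambda(s)\,\E(S-x)^+\,\E g(\tau(s,x))\,dx\,ds ,
\]
and $\E(S-x)^+\ge b_*\Prob(S>x)$ gives \eqref{pi3}.

\emph{Part (i).} Since $\psi=\int_0^{\psi(0)}\mathbf 1\{\psi>u\}\,du$, we may assume that $\psi$ is the indicator of $[0,a)$ or $[0,a]$, with $a\le a_0$. Then, for all $s$ and $t$,
\[
(w(s)-a)\,\psi(w(t))\ge(w(s)-a)\,\psi(w(s)),
\]
as one checks separately for $w(s)<a$ and $w(s)>a$. Together with \eqref{pi2} and \eqref{pi3}, this yields
\[
\int_0^T\psi(w)\,w\,dt\ge(a+b_*)\int_{t\le T}\psi(w(t))\,d\pi+\int_{t\le T}(w(s)-a)\,\psi(w(s))\,d\pi .
\]
By \eqref{pi1} and \eqref{cross}, the first integral on the right is at least $\int_0^T\lambda\psi(w)\,dt-a$. The second has a non-positive integrand, so it can only decrease if its domain is enlarged to $\{s\le T\}$. It then becomes $\int_0^T\lambda(w-a)\psi(w)\,dt$. Adding the two bounds gives
\[
\int_0^T\psi(w)\,w\,dt\ge\int_0^T\lambda\,(w+b_*)\,\psi(w)\,dt-a(a+b_*),
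\]
as required.

\emph{Part (ii).} Put $y=w+\delta$. Since $p\le1$, equations \eqref{pi1} and \eqref{pi2} give
\begin{equation}\label{budget}
T\ge\int_0^T\frac{w+\delta p}{y}\,dt=\int_{t\le T}\frac{y(s)+r}{y(t)}\,d\pi .
\end{equation}

We first control the boundary terms. We have $w(T)^2/2\le\int_0^T\lambda w\,dt$, so $w(T)=O(\sqrt T)$. By \eqref{pi1} and \eqref{cross},
\begin{equation}\label{swap}
\int_{t\le T}h(y(t))\,d\pi=\int_0^T\lambda\,h(y)\,dt+o(T)\qquad\text{for }h(z)=1,\ 1/z,\ \log z .
\end{equation}
The set $\{s\le T<t\}$ has $\pi$-measure $\int_0^T(\lambda-p)\,dt=w(T)$. As $\log z\le\log T+z/T$, for $\sigma\in\{0,1\}$ we get
\begin{equation}\label{left}
\int_{s\le T<t}\log(y(s)+\sigma r)\,d\pi\le w(T)\log T+\frac1T\int_0^T\lambda(y+b)\,dt=o(T).
\end{equation}

Now apply $z\ge1+\log z$ to the ratio $(y(s)+\sigma r)/y(t)$. Use \eqref{left} on the logarithm of the numerator, and \eqref{swap} on the other two terms. The result is
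\begin{equation}\label{amgm}
\int_{t\le T}\frac{y(s)+\sigma r}{y(t)}\,d\pi\ge\int_0^T\lambda\,dt+\int_{s\le T}\log\Bigl(1+\frac{\sigma r}{y(s)}\Bigr)d\pi-o(T).
\end{equation}
Take $\sigma=1$. Concavity gives $\log(1+r/y)\ge(\delta/y)\log(1+r/\delta)$, so \eqref{budget} implies
\[
T\ge\int_0^T\lambda\,(1+b_\delta/y)\,dt-o(T).
\]
Take instead $\sigma=0$. The part of \eqref{budget} that is then omitted is $\int_{t\le T}r/y(t)\,d\pi$, which is at least $b_*\int_0^T\lambda/y\,dt-o(T)$ by \eqref{pi3} and \eqref{swap}. This gives the same inequality with $b_*$ in place of $b_\delta$.
\end{pf}

\begin{pf}{Corollary~\ref{cor:ross}}
Let $P$ be the period and $Q(t)$ the number of customers present, so that $w(t)=\E Q(t)$. Generate departures by a unit-rate Poisson process of \emph{ticks}, each of which removes a customer if there is one. Then $Q(t)$ is the maximum over $s\in[0,t]$ of arrivals minus ticks in $(s,t]$. In particular, $Q(t+nP)$ is stochastically increasing in $n$.

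Extend the arrivals and ticks to negative times. Round $s$ to the grid $t-P\mathbb Z$, downwards when counting arrivals and upwards when counting ticks. This bounds $Q(t)$ by the number of arrivals in $(t-P,t]$ plus $\sup_{n\ge0}(-\xi_1-\dots-\xi_n)$. Here the $\xi_i$ are i.i.d.\ differences of independent Poisson variables with means $P$ and $xP$. Kingman's inequality~\cite{Kingman} bounds the mean of this supremum by $\operatorname{Var}\xi_1/(2\E\xi_1)$. Hence
\begin{equation}\label{king}
\E Q(t)\le P+\frac1{1-x}.
\end{equation}
So $w(t+nP)$ increases to a finite periodic limit, and Theorem~\ref{thm:main}(ii) applies. For the limit it gives $x+\langle\lambda/(w+\delta)\rangle\le1$. Let $\delta\downarrow0$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:fcfs}}
Take a schedule of finite cost. As $\beta_{\min}>0$, Theorem~\ref{thm:main}(ii) applies to each queue. With $B=\max(b_*,b_\delta)$, summing over the queues gives
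\[
\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\frac{\lambda_j}{w_j+\delta}\,dt\le\frac{N-\eta}{B}.
\]
For $\kappa>0$ we have $\beta(w+\delta)\ge2\kappa\sqrt\beta-\kappa^2/(w+\delta)$. Integrate this against $\bflam_j(t)$, sum over $j$ and average over time, to obtain
\begin{equation}\label{dual}
U+\delta\eta\,\E\beta\ge2\kappa M-\kappa^2(N-\eta)/B .
\end{equation}
The choice $\kappa=BM/(N-\eta)$ gives $U\ge BL-\delta\eta\,\E\beta$. This contains the bound involving $b_\delta$, and letting $\delta\downarrow0$ gives $U\ge b_*L$.

For a static schedule of finite cost, put $M_j=\int\sqrt\beta\,d\bflam_j$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_j\frac{b\,\lbar_j\lambda_j}{1-\lambda_j}\ge b\sum_j\frac{M_j^2}{1-\lambda_j}\ge bL .
\]

For the upper bound, let $\kappa=M/(N-\eta)$. The measure $(1+\sqrt\beta/\kappa)\,d\bfeta$ has mass $N$. Cut it into $N$ consecutive blocks of unit mass, and let $\bflam_j$ be the corresponding pieces of $\bfeta$. Then $\lambda_j+M_j/\kappa=1$. Also, $\sqrt\beta\in[u_{j-1},u_j]$ on block $j$, where $\sqrt{\beta_{\min}}=u_0\le\dots\le u_N=\sqrt{\beta_{\max}}$. Since $D(\lambda_j)=b\kappa\lambda_j/M_j$, $\lbar_j\le u_jM_j$ and $u_{j-1}\lambda_j\le M_j$,
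\[
\lbar_jD(\lambda_j)\le b\kappa\lambda_ju_j\le b\kappa M_j+b\kappa\lambda_j(u_j-u_{j-1}).
\]
From $M_j\ge u_0\lambda_j$ we get $\lambda_j\le\kappa/(\kappa+u_0)$ and $M_j\ge\kappa u_0/(\kappa+u_0)$ for every $j$. Therefore $\lambda_j\le M/(Nu_0)$. Summing over $j$, the cost is at most $b\kappa M(1+\Delta/N)=bL(1+\Delta/N)$.

The claim for exponential job sizes follows from $b_*=b$. For the last claim, note that $L\to\infty$ as $\rho\uparrow1$. Hence $\liminf\Ud/L\ge b_\delta$ for every $\delta$, and $b_\delta\uparrow b$.
\end{pf}

\begin{pf}{Corollary~\ref{cor:speeds}}
Group the servers by speed, and take a schedule of finite cost. Choose horizons $T\to\infty$ along which the time-averaged measure sent to each group $k$ converges weakly, to $\bfeta_k$ say. Then $\sum_k\bfeta_k=\bfeta$.

Rescale time so that group $k$ has unit speed. The derivation of \eqref{dual} applies to the lower limit of this group's delay cost along the chosen horizons, with the rescaled $\bfeta_k$ in place of $\bfeta$. Since the cost is finite and $\kappa$ is arbitrary, the group's load is less than one. The static allocation of $\bfeta_k$ constructed above then costs at most $1+\Delta/n$ times that lower limit. The cost of the service times themselves converges to its value under this static allocation. Summing over the groups proves both claims.
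\end{pf}

\begin{pf}{Lemma~\ref{lem:three}}
Let the classes be $\beta_1>\beta_2$. In a static optimum every load is below $1$, so each class uses at least two servers. Some server $j$ is therefore used by both. Choose a server $i\ne j$ used by class $1$, and a server $k\ne j$ used by class $2$; possibly $i=k$. At time $t$, move a flow $a\cos\omega t$ of class $1$ from $i$ to $j$, and a flow $a\sin\omega t$ of class $2$ from $k$ to $j$. Fix $a>0$ so small that all flows stay non-negative and all rates stay below $1$. We let $\omega\to\infty$.

Consider one queue in its periodic steady state. Write its rate as $x+h(\omega t)$ and its class-weighted rate as $\bar x+\bar h(\omega t)$, and let $H$ be the primitive of $h$ with mean zero. The busy probability $p$ has mean $x$, and $|p'|\le1$ by the forward equations. Thus $p=x+O(\omega^{-1})$, and $w'=\lambda-p$ gives
\[
w(t)=\langle w\rangle+H(\omega t)/\omega+O(\omega^{-2}).
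\]
Little's law reads $\langle w\rangle=\langle\lambda(1+w)\rangle$. As $\langle hH\rangle=0$, it gives $\langle w\rangle=D(x)+O(\omega^{-2})$. The cost of the queue is therefore
\[
\bar xD(x)+\langle\bar hH\rangle/\omega+O(\omega^{-2}).
\]
If only one class is perturbed at this queue, then $\bar h$ is proportional to $h$ and $\langle\bar hH\rangle=0$. If both are, as at $j$, then $\bar h=\pm a(\beta_1\cos+\beta_2\sin)$ and $H=\pm a(\sin-\cos)$, with the same sign. In that case $\langle\bar hH\rangle=a^2(\beta_2-\beta_1)/2<0$. So the total cost is below $\Us$ for large $\omega$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:balk}}
Let $\Lambda(z)=z/(1+z)$ be the constant rate that produces expected wait $z$. Define
\[
c(z)=\min\bigl\{c\ge0:\ \bfeta\{v-\beta z>c\}\le\Lambda(z)\bigr\}.
\]
This function is non-increasing, is at most $v_{\max}$, and vanishes for $z\ge a_0=v_{\max}/\beta_{\min}$. Let $\bfmu_z\le\bfeta$ consist of all types with $v-\beta z>c(z)$. If $c(z)>0$, add enough of those with $v-\beta z=c(z)$ to bring its mass to $\Lambda(z)$; the minimality of $c(z)$ makes this possible. For any $\bflam\le\bfeta$,
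\[
\int(v-\beta z)\,d\bflam\le\int(v-\beta z-c(z))^+\,d\bfeta+c(z)\lambda
=\int(v-\beta z)\,d\bfmu_z+c(z)(\lambda-\Lambda(z)).
\]
The static schedule $\bfmu_z$ has expected wait at most $z$, so the last integral is at most $W_{\mathrm{stat}}$. The remaining term equals $\psi(z)[\lambda(z+1)-z]$, where $\psi(z)=c(z)/(1+z)$ is non-increasing. Put $z=w(t)$ and $\bflam=\bflam(t)$, and integrate over $[0,T]$. Theorem~\ref{thm:main}(i) gives the claim with $C=v_{\max}a_0(a_0+1)$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:gamma}}
The upper bound follows from Theorem~\ref{thm:fcfs}. For the lower bound we may assume $\gamma>0$. Fix $\theta\in(0,\gamma)$, $\alpha\in(0,1)$ and a large integer $K$. Put
\[
X_k=\alpha^{K-k}\quad(0\le k\le K),\qquad x_k=X_k-X_{k-1}=(1-\alpha)X_k\quad(1\le k\le K).
\]
Let $m=\E e^{\theta S}-1$, and define $P$ and $q$ by $q=e^{m-\theta(P-1)}=\theta X_0/2$. Then $P=K\theta^{-1}\log(1/\alpha)+O(1)$ as $K\to\infty$. For large $K$ we have $P>1$ and $q\le1/2$. Let class $k$ have sensitivity $X_k^{-2}$ and arrival rate $Nx_k/P$. Neither $F$ nor $\rho<1$ depends on $N$.

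Take $N\ge KP$, and divide time into slots of length $P/N$. In slot $n$, send class $k$ to server $n-k$ modulo $N$. Once per period, each server then receives a burst lasting at most one time unit. The burst contains a Poisson number of customers of class $k$, with mean $x_k$, for $k=1,\dots,K$ in that order.

Let $A_n$ be the work in the $n$ bursts preceding a given one. The workload at the start of the given burst is at most $\sup_{n\ge1}(A_n-n(P-1))^+$. Since $\E e^{\theta A_n}\le e^{nm}$ and $z^+\le e^{\theta z}/\theta$, its mean is at most $\sum_{n\ge1}q^n/\theta\le X_0$. A customer of class $k$ therefore has expected wait at most $X_0+x_1+\dots+x_k=X_k$.

Put $Z=P^{-1}\sum_kx_k/X_k=K(1-\alpha)/P$. We have shown that $\Ud\le NZ$. Also $M=NZ$, so $\Us\ge bL\ge bNZ^2$. Hence $\Gamma\ge bZ$. Letting $K\to\infty$ gives $\Gamma\ge b\theta(1-\alpha)/\log(1/\alpha)$. Now let $\alpha\uparrow1$ and $\theta\uparrow\gamma$.

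Suppose finally that the mean residual life $\ell(x)$ is non-increasing. If $S$ is bounded, then $\Gamma=\gamma b=\infty$. Otherwise $\ell(x)\to b_*$ as $x\to\infty$, and the identities
\[
\E(S-x)^+=\exp\Bigl(-\int_0^x\frac{du}{\ell(u)}\Bigr),\qquad
\E e^{\theta S}=1+\theta+\theta^2\int_0^\infty e^{\theta x}\,\E(S-x)^+\,dx
\]
show that $\gamma=1/b_*$. The two bounds then coincide.
\end{pf}

\begin{pf}{Theorem~\ref{thm:lcfs}}
Write $\varepsilon=1-\rho$, and generate departures by ticks as before. Under preemptive LCFS, a customer leaves when the number of ticks since its arrival first exceeds the number of later arrivals.

\emph{The bound for all disciplines.} Fix a schedule, and let $I_j(T)$ be the expected total delay under FCFS of the customers who join queue $j$ by time $T$. Theorem~\ref{thm:fcfs}, applied with $\beta\equiv1$, gives
\begin{equation}\label{conserve}
\limsup_{T\to\infty}\frac1T\sum_jI_j(T)\ge\frac{N\rho^2}{\varepsilon}.
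\end{equation}
Up to time $T$, the number of these customers present has the same law under all the disciplines considered. After $T$ it falls at rate at most one, and under FCFS at rate exactly one until it reaches zero. Their expected total delay is thus at least $I_j(T)$, with equality if arrivals stop at $T$. This proves the last assertion of the theorem.

\emph{Upper bound under LCFS.} The case $N=1$ is immediate, so let $N\ge2$. Fix $\delta\in(0,1)$ and $P>0$, and suppose $\varepsilon<\delta$. Divide time into slots of length $P/N$, and call slot $n$ \emph{high} for server $n$ modulo $N$. In its high slot a server receives the least sensitive customers, at rate $1+(N-1)\delta-N\varepsilon$. In every other slot it receives customers at rate $1-\delta$. Each server has mean rate $\rho$, and its delays are periodic because they depend only on later arrivals.

By \eqref{king} and Little's law, the total delay per unit time at a server is at most $P+1/\varepsilon$. Customers admitted in high slots therefore cost at most $\tilde\beta\,(P+1/\varepsilon)$ per server, where $\tilde\beta$ is their mean class. Note that $\tilde\beta\to\blow$ as $\varepsilon,\delta\to0$.

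To treat the other customers, let $\xi$ be the number of ticks minus arrivals over one period. Then $\E\xi=\varepsilon P$, $\E\xi^2\le2P+\varepsilon^2P^2$ and $\Prob(\xi\ge0)\ge1/2$. Convolution preserves log-concavity of probability mass functions on $\mathbb Z$~\cite{KG}, so $\xi$ is log-concave and has an increasing hazard rate. Hence, for every integer $y\ge0$,
\[
\E[\xi-y\mid\xi\ge y]\le\E[\xi\mid\xi\ge0]\le C:=2\sqrt{2P+\varepsilon^2P^2}.
\]
A random walk with increments $\xi$ thus overshoots a positive level $k$ by at most $C$ on average. By Wald's identity, it reaches that level in at most $(k+C)/(\varepsilon P)$ steps on average. So the expected time for ticks to exceed arrivals by $k$ is at most $(k+C)/\varepsilon$.

Consider a customer who arrives outside a high slot, $u$ time units before the next one starts. Let $Y(u)$ count this customer and those later arrivals still present at that start, with $Y(u)=0$ if the customer has left. Then $Y$ is distributed as the queue length during an $M/M/1$ busy period with arrival rate $1-\delta$. The mean length of this busy period, and the mean area under it, are
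\[
\int_0^\infty\Prob(Y(u)>0)\,du=\frac1\delta,\qquad\int_0^\infty\E Y(u)\,du=\frac1{\delta^2}.
\]
The customer's expected sojourn time is at most $1/\delta+[\E Y(u)+C\,\Prob(Y(u)>0)]/\varepsilon$. Such customers arrive at rate less than one. Integrating over a period, we conclude that
\[
\frac{\varepsilon U}{N}\le\tilde\beta\,(1+\varepsilon P)+\beta_{\max}\Bigl(\frac\varepsilon\delta+\frac1{\delta^2P}+\frac{C}{\delta P}\Bigr).
\]
Let $\varepsilon\to0$, then $P\to\infty$, then $\delta\to0$. The right side tends to $\blow$, so a suitable choice of $P$ and $\delta$ as functions of $\rho$ achieves this limit. Since the rates and delays are periodic, so are the tolls constructed in Lemma~\ref{lem:tolls}.

\emph{Lower bound under LCFS.} Take any schedule and a horizon $T$. Stopping arrivals at $T$ can only reduce the delays of earlier customers, so we do this. Consider one queue, with rate $\lambda(t)$ and resulting delay $d(t)$. We first show that long delays cannot be confined to times of low input:
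\begin{equation}\label{entropy}
\int_0^T(1-\lambda)\,d\,dt\le J:=\int_0^T\log(1+d)\,dt .
\end{equation}

Let $m_k(t)$ be the expected time, starting from $t$, for ticks to exceed arrivals by $k$. Put $z_k=m_k-m_{k-1}$, so that $z_1=1+d$. We have $1\le z_1\le1+\eta T$, and $z_1=1$ from time $T$ onwards. By the strong Markov property, $z_k(t)$ is the mean of $z_1$ evaluated at the time when the excess reaches $k-1$. Hence $z_k(T)=1$, and $z_k(t)\to1$ boundedly as $k\to\infty$.

The backward equations $-m_k'=1+\lambda z_{k+1}-z_k$ hold almost everywhere. They give
\begin{align*}
-z_1'&=\lambda(z_2-z_1)+1+(\lambda-1)z_1,\\
-z_k'&=\lambda(z_{k+1}-z_k)+(z_{k-1}-z_k),\qquad k\ge2 .
\end{align*}
Let $\phi(z)=z\log z-z+1\ge0$. Multiply the $k$th equation by $\phi'(z_k)=\log z_k$, use the convexity inequality $\phi'(z)(\tilde z-z)\le\phi(\tilde z)-\phi(z)$, and sum over $k\le K$. The sums telescope to
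\[
-\frac{d}{dt}\sum_{k=1}^K\phi(z_k)\le\log z_1+(\lambda-1)(z_1-1)+\lambda\phi(z_{K+1})-\phi(z_K).
\]
The integral of the left side over $[0,T]$ is $\sum_{k\le K}\phi(z_k(0))\ge0$. Letting $K\to\infty$ proves \eqref{entropy}.

Put $I=\int_0^T\lambda d\,dt$. For $\theta\in(0,1/2]$ we have $\log(1+d)\le\theta d+\log(1/\theta)$. With \eqref{entropy} this gives $J\le\theta(I+J)+T\log(1/\theta)$, and so
\[
J\le2\theta I+2T\log(1/\theta).
\]
Next, let $\beta^*=F^{-1}(1/N)$. Every measure $\bflam\le\bfeta$ satisfies
\[
\lbar\ge\beta^*\lambda-\int(\beta^*-\beta)^+\,d\bfeta=\beta^*\lambda-\rho(\beta^*-\blow)\ge\blow\lambda-(\beta^*-\blow)(1-\lambda).
\]
Multiply by $d$, integrate, and use \eqref{entropy} again:
\[
\int_0^T\lbar\,d\,dt\ge\blow I-\beta_{\max}J\ge(\blow-2\theta\beta_{\max})I-2\beta_{\max}T\log(1/\theta).
\]
Because arrivals stop at $T$, the quantity $I$ for queue $j$ equals $I_j(T)$. Summing over the queues and applying \eqref{conserve}, we find that for all small $\theta$,
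\[
\frac{\varepsilon U}{N}\ge(\blow-2\theta\beta_{\max})\rho^2-2\varepsilon\beta_{\max}\log(1/\theta).
\]
This holds for every schedule. Letting $\varepsilon\to0$ and then $\theta\to0$ completes the proof.
\end{pf}

\section{Summary and Discussion}

The static cost function $D$ is enough to compute Pigouvian tolls, but it does not determine how good they are among tolls that use no information about the queues. With many exponential FCFS servers they are nearly optimal, because time variation cannot lower the harmonic mean of the expected waits. With the same cost function and preemptive LCFS service, a timetable can do arbitrarily better in heavy traffic. When the least sensitive class is large enough, it matches class-based priorities in that limit.

Several cases remain open. For FCFS job sizes with increasing mean residual life, such as hyperexponential ones, we have shown only that $1\le\Gamma\le b$, and we do not know whether $\Gamma=1$. We have not treated processor sharing, under which a customer's delay depends on both earlier and later arrivals. Nor have we found the optimal LCFS cost away from heavy traffic.

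It would also be useful to let the provider remember its own past admissions. The natural conjecture for many exponential FCFS servers is that one should sort customers by class and then use round-robin within each group of servers. This would follow from an analogue of Corollary~\ref{cor:ross} with the $D/M/1$ queue in place of the $M/M/1$ queue. Finally, our LCFS construction assumes that preemption is free and that customers care only about mean delay. How much of the gain survives switching costs, or aversion to variable delays, is a further question.

\end{document}
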